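# A regularity threshold for the identifiability of time varying parameters and its application in viral dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time varying parameter of an ODE model is identifiable when the outputs leave only one admissible candidate for it. Martinelli proposed to decide this by computing derivatives and matrix ranks, for smooth models with analytic parameters. This paper shows that no such test is valid in that generality, and finds the regularity threshold responsible.

Consider smooth dynamics, affine in $m$ parameters that act through independent vector fields. Let the output function be of class $C^r$, $r\ge1$, and let the true and competing parameters be of class $C^s$, $s>0$. Suppose that $s>r-1$, or that the output function is smooth and the parameters are analytic. Then a prevalent *scalar* output determines the state and all $m$ parameters along every nonstationary trajectory. If $s\le r-1$, fewer than $m$ outputs do not suffice on short intervals, under a generic rank assumption.

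For finite $s>r-1$, the recovery is Hölder stable on bounded sets of uniformly nondegenerate trajectories. When $m\ge2$, the supremum of the exponents for the parameters is exactly $s(s+2-r)/(s+1)^2$. Finally, an arbitrarily small smooth change of the incidence function makes a standard unidentifiable HIV model globally identifiable, for analytic infection rates and nondegenerate trajectories.

## I. Introduction

Many ODE models contain coefficients that change with time and cannot be measured, such as an infection rate. Mathematically, these *time varying parameters* are unknown inputs. *Identifiability* asks whether they, and the constant parameters, can be recovered from the outputs.

The usual tools are rank conditions. Some augment the state with derivatives of the unknown inputs [4], [5]. Building on his work on unknown input observability [2], Martinelli [1] proposed a necessary and sufficient condition for local identifiability. It uses only derivatives and matrix ranks. Its hypotheses are that the model is smooth and that the time varying parameters are analytic.

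Existing theory suggests that unknown functions require many outputs:

- For an analytic model and one experiment, recovering $m$ inputs takes at least $m$ outputs [6], [7].
- For smooth uncontrolled models with one unknown function, Busvelle and Gauthier [8] proved that identifiability is generic with three or more outputs, and not with one or two.

This paper shows that the number of outputs stops being an obstacle once the parameters are more regular than the model. The hypotheses of [1] fall in this regime. The later treatment [3] assumes an analytic model and smooth inputs, and does not.

There are three contributions.

1. **A sharp threshold.** Above it, a generic scalar output determines any number of independently acting parameters along nonstationary trajectories (Theorem 1). Below it, fewer outputs than parameters generically do not suffice on short intervals (Theorem 2).
2. **The optimal stability exponent.** For finite regularities above the threshold, we prove a Hölder estimate on bounded sets of nondegenerate trajectories (Theorem 3). A lower bound matches it, apart from the endpoint (Theorem 4).
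3. **A limit on all rank conditions.** No rank test characterizes identifiability for smooth models with analytic parameters (Theorem 5). The same mechanism reverses the conclusion of [1] on the HIV model after a small smooth perturbation (Theorem 6).

Regarding the first two contributions, the closest results are embedding theorems. A generic scalar output determines a finite dimensional state [9], [10]. This extends to forced systems when the forcing is known [11]. The Bebutov–Kakutani theorem and its Lipschitz refinement [12] allow infinite dimensional flows. Their observables, however, are continuous functions on the whole phase space, which here would include the entire history of the parameters. Our output sees only the present state.

The proofs borrow three ideas. Random perturbation followed by a union bound over a net comes from Sauer, Yorke and Casdagli [13] and Hunt and Kaloshin [14]. Comparing smoothness classes by counting goes back to Kolmogorov and Tikhomirov [15]. Irregularity of a known signal has been used to identify integrands of rough paths [16] and finitely many coefficients of an equation [17]. In the present paper the irregularity belongs to the model, and it is evaluated along an unknown curve. To our knowledge, neither the threshold nor the exponent was known.

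Section II states the problem and Section III gives the general results. Section IV treats the HIV model, and Section V concludes. All proofs are in the appendix.

## II. Problem and basic assumptions

We consider the model

$$
\dot x=f(x,t,w):=g^0(x,t)+\sum_{j=1}^m g^j(x,t)\,w_j(t),\qquad y=h(x), \tag{1}
$$

where:

- $x\in\mathbb R^n$ is the state, which includes the constant parameters;
- $w\in\mathbb R^m$ collects the time varying parameters;
- $y\in\mathbb R^p$ is the output.

We study one experiment, so any smooth known input is absorbed in $g^0$. We write $G=[g^1,\dots,g^m]$.

The symbol $|\cdot|$ is the maximum norm. For real $\sigma\ge0$, $C^\sigma$ is the usual Hölder class, and $\|\cdot\|_\sigma$ is its norm on the compact set at hand. The analytic class is $C^\omega$. Regularities are ordered by $\sigma<\infty<\omega$, with $\infty-1=\infty$ and $\omega-1=\omega$. A prime marks a second object and never a derivative.

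**Assumption 1.** The fields $g^0,\dots,g^m$ are smooth on $\mathbb R^n\times\mathbb R$, and $h\in C^r$ with $r\ge1$.

**Assumption 2.** The admissible parameters are the functions $w\in C^s$, with $s>0$.

A solution $(x,w)$ with $w\in C^s$, on a compact interval $\mathcal I$ of positive length, is a *trajectory of class $s$*. It is *stationary* if $x$ is constant. Assumption 2 applies both to the true parameter and to its competitors. Read in this way, the hypotheses of [1] are $r=\infty$ and $s=\omega$.

For $M\ge1$, let $\mathcal T^s_M(\mathcal I)$ be the set of trajectories with $\|x\|_0\le M$ and

$$
\|w\|_s\le M\quad(s\text{ finite}),\qquad\qquad \|w^{(k)}\|_0\le M^{k+1}k!\ \text{ for all }k\quad(s=\omega).
$$

Every trajectory of class $s$ lies in one of these sets. By (1), the states in $\mathcal T^s_M(\mathcal I)$ are bounded in $C^{s+1}$ for finite $s$, and in $C^\infty$ for $s=\omega$.

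A trajectory is *$M$-nondegenerate* if $|\dot x(t)|\ge1/M$ and $|G(x(t),t)v|\ge|v|/M$ for all $t\in\mathcal I$ and $v\in\mathbb R^m$.

We use two notions of genericity. *Prevalent* means "almost every" in the sense of [18], recalled in Appendix A. *Residual* means containing a countable intersection of open dense sets. Both kinds of set are dense.

## III. Regularity threshold for identifiability

We are *above the threshold* in the two cases

$$
\text{(A)}\quad 1\le r<s+1<\infty,\qquad\qquad\text{(B)}\quad r=\infty,\ \ s=\omega .
$$

Smooth or analytic parameters with finite $r$ are covered by (A). All remaining pairs satisfy $s\le r-1$ and are *below the threshold*.

### A. Identifiability above the threshold

**Theorem 1.** *Fix the fields $g^0,\dots,g^m$ and consider either of the following situations.*

*(i) Case (A) or (B) holds, and $h$ is a prevalent scalar function in $C^r(\mathbb R^n)$.*

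*(ii) The output is $y=x_1$ and $s=\omega$. A residual $\varphi\in C^\infty(\mathbb R^n)$ is added to the first component of $g^0$.*

*Then, on every interval, two trajectories of class $s$ with the same output either are both stationary or satisfy $x=x'$. When $x=x'$, also $w(t)=w'(t)$ wherever $G(x(t),t)$ has rank $m$.*

**Proof:** See Appendix C. ◀

### B. Unidentifiability below the threshold

The next result is the classical inversion argument [6], with the regularity tracked.

**Theorem 2.** *Let $s\le r-1$ and $p<m$. If $s=\omega$, let the fields be analytic. Let $(x,w)$ be a trajectory of class $s$ on $[0,T]$, and suppose that the first $p$ columns of $\nabla h(x(0))\,G(x(0),0)$ are independent.*

*Then there is $T_0>0$ with the following property. For every $\tau\in[-1,1]$, some trajectory of class $s$ on $[0,T_0]$ has the same initial state, the same output, and $w'_m=w_m+\tau$. Moreover $w'(0)\to w(0)$ as $\tau\to0$, so $w_m$ is not even locally identifiable.*

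**Proof:** See Appendix D. ◀

### C. Optimal stability

In case (A), set

$$
\alpha_x=\frac{s+2-r}{s+1},\qquad \alpha_w=\frac{s\,(s+2-r)}{(s+1)^2}. \tag{2}
$$

In case (B), set $\alpha_x=\alpha_w=1$.

**Theorem 3.** *Assume (A) or (B), and fix the fields and $\mathcal I$. A prevalent scalar $h\in C^r(\mathbb R^n)$ has the following property. For all $M\ge1$, $0<\alpha<\alpha_x$ and $0<\alpha'<\alpha_w$, there is $C$ such that*

$$
\|x-x'\|_0\le C\|y-y'\|_0^{\alpha},\qquad \|w-w'\|_0\le C\|y-y'\|_0^{\alpha'} \tag{3}
$$

*for any two trajectories in $\mathcal T^s_M(\mathcal I)$ of which the first is $M$-nondegenerate.*

**Proof:** See Appendix E. ◀

**Theorem 4.** *Assume (A) and $p<m$. Let $(x,w)$ be a trajectory on $[0,T]$ with smooth $w$, nondegenerate for some constant. Let $h\in C^r(\mathbb R^n,\mathbb R^p)$ be any function for which $\nabla h(x(T))\,G(x(T),T)$ has rank $p$.*

*Then there are constants $M,c,C>0$ and, for all small $\ell>0$, trajectories $(x_\ell,w_\ell)\in\mathcal T^s_M([0,T])$ starting at $x(0)$, such that*

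$$
\|w_\ell-w\|_0\ge\ell^{s},\qquad \|x_\ell-x\|_0\ge c\,\ell^{s+1},\qquad \|y_\ell-y\|_0\le C\,\ell^{(s+1)^2/(s+2-r)} .
$$

*Hence the estimates (3) fail for $\alpha>\alpha_x$ and for $\alpha'>\alpha_w$, respectively.*

**Proof:** See Appendix F. ◀

Thus $m-1$ generic outputs give no better exponent than one, even if the initial state is known.

### D. Limits of rank conditions

Fix analytic fields and a point $x_0$. An *expression* is a polynomial with rational coefficients in $x$, $t$ and finitely many partial derivatives, of order zero or more, of $h$ and the fields. A *rank test* is a rule whose verdict on $h$ depends only on which expressions vanish at $(x_0,0)$ and which vanish in a neighbourhood of it.

Ranks are decided by the vanishing of minors. The definition therefore covers any procedure that builds matrices by differentiation and arithmetic and then evaluates their ranks, at the point or generically near it. The condition of [1] is such a procedure. We even allow infinitely many steps.

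**Theorem 5.** *Let the fields be analytic, with $m\ge2$ and $\operatorname{rank}G(x_0,0)=m$. Let $(x,w)$ be a nonstationary trajectory of class $\omega$ on $[0,T]$ with $x(0)=x_0$. There are an analytic scalar function $h^*$, a time $T_0>0$ and a prevalent set $\mathcal G\subset C^\infty(\mathbb R^n)$ such that:*

1. *every rank test gives the same verdict on $h^*$ and on all $h\in\mathcal G$;*
2. *for $h\in\mathcal G$, no other trajectory of class $\omega$ on $[0,T_0]$ has the output of $(x,w)$;*
3. *for $h^*$, the parameter $w_m$ is not locally identifiable in class $\omega$ on $[0,T_0]$.*

**Proof:** See Appendix G. ◀

A rank test that is correct for analytic models is therefore wrong for almost every smooth scalar output function.

**Remark 1.** The definition of indistinguishability in [1] requires a large set of parameter profiles that admit competitors. Theorem 1 excludes even one such profile. With analytic admissible parameters, it thus gives identifiability in the sense of [1] wherever $f\neq0$ and $\operatorname{rank}G=m$.

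**Remark 2.** Stationary trajectories must be excluded. For $\dot x=w$ in $\mathbb R^2$, two points on one level set of $h$ give the same output.

**Remark 3.** The sensor need not depend on the whole state. For smooth $\pi:\mathbb R^n\to\mathbb R^d$, apply the proof of Theorem 1(i) to the curves $\pi(x)$. It shows that a prevalent scalar function of $\pi(x)$ determines this curve, unless the curve is constant.

## IV. HIV infection

We take the model studied in [1], with a general known incidence function $\varphi$:

$$
\begin{aligned}
\dot T_U&=\lambda-\rho T_U-\eta(t)\,\varphi(T_U,V),\\
\dot T_I&=\eta(t)\,\varphi(T_U,V)-\delta T_I,\\
\dot V&=N\delta T_I-cV,\qquad\qquad y=[V,\ T_U+T_I].
\end{aligned} \tag{4}
$$

Here $T_U$, $T_I$ and $V$ measure uninfected cells, infected cells and virus. The infection rate $\eta(t)$ and the constants $\lambda,\rho,\delta,N,c$ are unknown. The model of [1] has $\varphi=T_UV$.

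### A. Identifiability analysis

**Theorem 6.** *For a residual $\varphi\in C^\infty(\mathbb R^2)$, the following holds on every interval. Let two solutions of (4) with analytic infection rates have the same outputs. Suppose that the first satisfies*

$$
N\,\delta\,\eta\;\dot T_U\,(T_I\dot V-V\dot T_I)\neq0 \tag{5}
$$

*at some time. Then their states, their five constants and their infection rates coincide.*

**Proof:** See Appendix H. ◀

For the data set used in [1], $T_I(0)=0$, $V(0)=10^5$, $\dot T_I(0)=540$ and $\dot T_U(0)=-568.8$. So (5) holds at $t=0$, and it persists for $\varphi$ near $T_UV$.

### B. Comparison with the state of the art

For $\varphi=T_UV$, Martinelli [1] found a family of solutions with equal outputs, and correctly concluded that $\delta$, $N$ and $\eta$ are unidentifiable. His family extends to any $\varphi$ that does not vanish along the trajectory. For $\mu$ near $1$, keep $V,\lambda,\rho,c$ and set

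$$
T_I'=\mu T_I,\qquad T_U'=T_U+(1-\mu)T_I,\qquad \delta'=\rho+\frac{\delta-\rho}{\mu},
$$

$$
N'=\frac{N\delta}{\mu\delta'},\qquad \eta'=\frac{\mu(\dot T_I+\delta'T_I)}{\varphi(T_U',V)} .
$$

Substitution shows that this solves (4) with the same outputs, and $\eta'$ is smooth. Under the hypotheses of Theorem 6, however, $\eta'$ cannot be analytic for $\mu\ne1$. The transformation survives the perturbation of $\varphi$, but it leaves the admissible class.

## V. Conclusion

The three contributions can be summarized as follows.

- **Threshold.** For $m\ge2$ independently acting parameters, a generic scalar output identifies nonstationary trajectories on all intervals exactly above the threshold.
- **Stability.** In case (A), on bounded sets of nondegenerate trajectories, the optimal exponents are given by (2), apart from the endpoint.
- **Rank conditions.** No refinement of the algebra can make a rank test valid for all smooth models with analytic parameters. The regularity hypotheses have to change.

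These results are structural. We have not estimated the constant in (3), and it must become large near a model that is unidentifiable along a nondegenerate trajectory.

## Appendix

### A. Prevalence and Hölder spaces

Give $C^r(\mathbb R^n)$ the topology of $C^r$ convergence on compact sets. A set is *prevalent* if it contains a Borel set $\mathcal G$ with the following property: for some random function $P$ with compactly supported law, $h_0+P\in\mathcal G$ almost surely for every $h_0\in C^r$. Prevalent sets are dense, and countable intersections of them are prevalent [18].

We use the following standard facts on a fixed cube or interval [19, Appendix A].

- Products of families bounded in $C^\sigma$ are bounded in $C^\sigma$. So are compositions, if the inner maps are bounded in $C^{\max(1,\sigma)}$.
- The norm $\|u\|_\sigma$ is equivalent to $\|u\|_0$ plus the seminorm of top order. For $\sigma\ge1$, we have $\|u\|_1\le C\|u\|_0^{1-1/\sigma}\|u\|_\sigma^{1/\sigma}$.
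- Let $u\in C^a(\mathbb R^n)$ and $0\le a\le b$. Convolution at scale $\varepsilon$, with a kernel having enough vanishing moments, gives smooth $u_\varepsilon\to u$ uniformly. Moreover $\|u_\varepsilon-u\|_0\le C\varepsilon^a$ and $\|u_\varepsilon\|_b\le C\varepsilon^{a-b}$.

### B. Separation of curves by a random function

This section contains the main argument and does not involve the dynamics. On a window of length about $\varepsilon$, a curve of class $C^\sigma$ is a polynomial up to an error $\varepsilon^\sigma$. A function of class $C^r$ can carry independent bumps of the much larger height $\varepsilon^r$. We show that a fixed, large number of bumps cannot be matched by the few polynomial coefficients.

Fix a smooth $\psi$ supported in $(-1,1)^n$ and equal to $1$ on $[-\frac12,\frac12]^n$. Put $\Psi(z)=\psi(z)\,(1,z)\in\mathbb R^{n+1}$. For summable amplitudes $A_j>0$, define

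$$
P(z)=\sum_{j\ge1}A_j\sum_{k\in\mathbb Z^n}\big\langle\theta_{j,k},\Psi(2^jz-k)\big\rangle , \tag{6}
$$

where the $\theta_{j,k}$ are independent and uniform on $[-1,1]^{n+1}$.

The terms of level $j$ have bounded overlap, so their sum has $C^a$ norm at most $C_aA_j2^{ja}$. If $\sum_jA_j2^{jr}<\infty$, then $P\in C^r$ depends continuously on $\theta$, which ranges over a compact product space. Its law then has compact support. The same holds in $C^\infty$ if the sum is finite for every $r$.

In the next two statements, $h=h_0+P$ with $h_0$ fixed, and $\varepsilon=2^{-j}$.

**Lemma 1.** *Let $0<\Delta\le\varepsilon$. Let $z_i,z_i'\in\mathbb R^n$, $i=1,\dots,L$, satisfy $|z_i-z_i'|\ge\Delta$ and $|z_i-z_l|\ge3\varepsilon$ for $i\neq l$. For any real $a_i,b_i$ and any $E>0$,*

$$
\Pr\big[\,|h(z_i)-a_ih(z_i')-b_i|\le E\text{ for all }i\,\big]\le\Big(\frac{2E\varepsilon}{A_j\Delta}\Big)^{L/3}.
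$$

**Proof:** Choose $k_i\in\mathbb Z^n$ with $|2^jz_i-k_i|\le\frac12$. Then $|k_i-k_l|\ge2$ for $i\ne l$. The cubes $Q_i=\varepsilon(k_i+(-1,1)^n)$ are therefore disjoint, and $z_i\in Q_i$.

Join $i\ne l$ by an edge when $z_i'\in Q_l$ or $z_l'\in Q_i$. Each $z_i'$ lies in at most one cube, so no subgraph has more edges than vertices. Every subgraph thus has a vertex of degree at most two, and the graph is 3-colourable. Take an independent set $S$ with $|S|\ge L/3$.

Condition on all coefficients except $\theta_{j,k_i}$, $i\in S$. For $i\in S$,

$$
h(z_i)-a_ih(z_i')-b_i=c_i+A_j\langle\theta_{j,k_i},v_i\rangle ,
$$

where $c_i$ is now fixed. Writing $\zeta=2^jz_i-k_i$, $\zeta'=2^jz_i'-k_i$ and $\nu=a_i\psi(\zeta')$, we have

$$
v_i=(1-\nu,\ \zeta-\nu\zeta').
$$

If $|\zeta'|\ge1$, then $\nu=0$ and $|v_i|\ge1$. Otherwise, the identity $\zeta-\zeta'=(\zeta-\nu\zeta')-(1-\nu)\zeta'$ gives $\Delta/\varepsilon\le2|v_i|$. In both cases $|v_i|\ge\Delta/(2\varepsilon)$.

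Using the largest coordinate of $v_i$, the $i$-th event has conditional probability at most $E/(A_j|v_i|)\le2E\varepsilon/(A_j\Delta)$. These events are conditionally independent for $i\in S$. The claim follows, being trivial if the last bound exceeds $1$. ◀

**Proposition 1.** *Let $r,\beta,M\ge1$ and $r-1+\beta<\gamma<\sigma<\infty$. There are integers $L$ and $j_0$, depending only on these numbers and on $n$, with the following property.*

*Let $j\ge j_0$ and $A_j\ge\varepsilon^r$, and put $t_i=8Mi\varepsilon$. With probability at least $1-\varepsilon$, the implication*

$$
\max_{1\le i\le L}\big|h(x)-a\,h(x')-b\big|(t_i)\le\varepsilon^\gamma\quad\Longrightarrow\quad|x(0)-x'(0)|\le\varepsilon^\beta \tag{7}
$$

*holds simultaneously for all curves $x,x'$ and scalar functions $a,b$ on $[0,t_L]$ such that:*

- *their $C^\sigma$ norms are at most $M$, and $|\dot x(0)|\ge1/M$;*
- *$|h|\le M$ and $h$ is $M$-Lipschitz on each unit ball centred on either curve.*

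**Proof:** Note that $\sigma>\beta\ge1$. Set

$$
q=\lceil\sigma\rceil-1,\qquad D=(2n+2)(q+1)\sigma,\qquad \kappa=\gamma+1-r-\beta>0,
$$

and $L=q+\lceil3(D+2)/\kappa\rceil$. Constants depend only on the listed data, and $\varepsilon$ is small in terms of them.

By Lagrange interpolation, there is $\Lambda\ge1$ such that, for every polynomial of degree at most $q$, its modulus at $0$ is at most $\Lambda$ times its largest modulus at any $q+1$ of the $t_i$. By scaling, $\Lambda$ does not depend on $\varepsilon$. Put $\Delta=\varepsilon^\beta/(2\Lambda)\le\varepsilon$.

*The net.* Consider quadruples $(\xi,\xi',\tilde a,\tilde b)$ of polynomials of degree at most $q$, the first two with values in $\mathbb R^n$, whose coefficients lie in $\varepsilon^\sigma\mathbb Z\cap[-M,M]$. There are at most $C\varepsilon^{-D}$ of them.

Call a quadruple *separated* if the points $\xi(t_i)$ are pairwise at distance at least $3\varepsilon$, and $|\xi(t_i)-\xi'(t_i)|\ge\Delta$ for at least $L-q$ indices. By Lemma 1, a given separated quadruple satisfies

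$$
\max_i\big|h(\xi)-\tilde a\,h(\xi')-\tilde b\big|(t_i)\le2\varepsilon^\gamma \tag{8}
$$

with probability at most $(8\Lambda\varepsilon^\kappa)^{(L-q)/3}\le C\varepsilon^{D+2}$. Hence, with probability at least $1-C\varepsilon^2\ge1-\varepsilon$, no separated quadruple satisfies (8). Assume this event.

*Approximation.* Suppose that $(x,x',a,b)$ violates (7). Take the Taylor polynomials of degree $q$ at $0$, and round their coefficients towards zero onto the grid. The resulting quadruple is within $C\varepsilon^\sigma$ of $(x,x',a,b)$ on $[0,t_L]$. Since $\sigma>\gamma$, the bounds on $h$ give (8).

Since $\sigma>1$, we have $|\dot x(t)-\dot x(0)|\le1/(2M)$ on the window. Thus $|x(t_i)-x(t_l)|\ge4\varepsilon$, and so $|\xi(t_i)-\xi(t_l)|\ge3\varepsilon$, for $i\ne l$.

Since $\sigma>\beta$, we have $|\xi(0)-\xi'(0)|\ge\varepsilon^\beta/2$. By the choice of $\Lambda$, the inequality $|\xi-\xi'|(t_i)<\Delta$ holds for at most $q$ indices. The quadruple is therefore separated, a contradiction. ◀

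**Proposition 2.** *Let either $1\le r<\sigma<\infty$ and $\alpha_*=(\sigma-r+1)/\sigma$, or $r=\sigma=\infty$ and $\alpha_*=1$. Let $\mathcal K$ be a set of quadruples $(x,x',a,b)$ that is bounded in $C^\sigma(\mathcal I)$.*

*A prevalent $h\in C^r(\mathbb R^n)$ has the following property. For all $0<\alpha<\alpha_*$ and $c>0$, there is $C$ such that*

$$
|x(t)-x'(t)|\le C\,\|h(x)-a\,h(x')-b\|_0^{\alpha} \tag{9}
$$

*for all quadruples in $\mathcal K$ and all $t$ with $|\dot x(t)|\ge c$.*

**Proof:** It suffices to consider rational $\alpha$, $c$ and $C$. For fixed values of these, (9) defines a closed set of functions $h$. The property is therefore Borel.

Fix $h_0$, $\alpha$ and $c$. The amplitudes in (6) will not depend on them. We find sequences $E_j\downarrow0$ and $\Delta_j$ such that, almost surely, for all large $j$ and all the quadruples and times in question,

$$
\|h(x)-a\,h(x')-b\|_0\le E_j\quad\Longrightarrow\quad|x(t)-x'(t)|\le\Delta_j\le E_{j+1}^\alpha . \tag{10}
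$$

This gives (9). If the left norm is small and positive, choose $j$ so that it lies in $(E_{j+1},E_j]$. If it is zero, let $j\to\infty$. If it is not small, use the boundedness of $\mathcal K$.

To obtain (10), we apply Proposition 1 on a window with endpoint $t$, reversing time if necessary. Such a window fits in $\mathcal I$ once $t_L\le|\mathcal I|/2$. The failure probabilities $2^{-j}$ are summable, so the Borel–Cantelli lemma applies.

*Finite case.* Take $A_j=j^{-2}2^{-jr}$. Since $\sigma-r+1>1$, we can choose $r'>r$, $\beta\ge1$ and $\gamma$ with $r'-1+\beta<\gamma<\sigma$ and $\beta/\gamma>\alpha$. Then $A_j\ge2^{-jr'}$ for large $j$.

The $C^1$ norm of $P$ has a deterministic bound. Hence one value of $M$, depending on $h_0$, $\mathcal K$ and $c$, meets the hypotheses of Proposition 1 with $r'$ in place of $r$. We obtain (10) with $E_j=2^{-j\gamma}$ and $\Delta_j=2^{-j\beta}$.

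*Smooth case.* For each integer $k\ge2$, use Proposition 1 with

$$
(r,\beta,\gamma,\sigma)=(k,\ k^2,\ k^2+k,\ k^2+k+1),\qquad M_k=k+\sup_{\mathcal K}\|\cdot\|_{k^2+k+1}.
$$

Choose a strictly increasing sequence $j_k$ such that the proposition applies, and $t_L\le|\mathcal I|/2$, for all $j\ge j_k$. Let $k(j)$ be the largest $k$ with $j_k\le j$, or $2$ if there is none. Set $A_j=2^{-jk(j)}$. Since $k(j)\to\infty$, the law of $P$ has compact support in $C^\infty$.

The curves of $\mathcal K$ stay in a fixed ball, and $M_{k(j)}\to\infty$. The hypotheses on $h$ and on the speed therefore hold for large $j$. Put

$$
E_j=2^{-j(k(j)^2+k(j))},\qquad \Delta_j=2^{-jk(j)^2}.
$$

As $k(j)\le k(j+1)\le k(j)+1$, we have $\log\Delta_j/\log E_{j+1}\to1$. This proves (10). ◀

For an integer $k\ge1$, apply Proposition 2 with $r=k$ and $\sigma=k+1$ to countably many intervals and balls $\mathcal K$. A prevalent $\varphi\in C^k(\mathbb R^n)$ then has the following property.

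**(P$_k$)** If $x,x',a,b$ are of class $C^{k+1}$ on an interval and $\varphi(x)=a\,\varphi(x')+b$, then $x(t)=x'(t)$ wherever $\dot x(t)\ne0$.

In particular, $\varphi(x)$ is not of class $C^{k+1}$ near such a time. Otherwise we could take $a=0$, $b=\varphi(x)$ and a nonzero translate of $x$ for $x'$.

When $\varphi$ enters the dynamics, the curves depend on $\varphi$. The next lemma handles this dependence.

**Lemma 2.** *Let $\mathcal B\subset C^1(\mathbb R^n)$ be closed. Suppose that, for every $k\ge1$, it contains no $\varphi\in C^k$ with property (P$_k$). Then $\mathcal B\cap C^\infty$ is closed and nowhere dense in $C^\infty$.*

**Proof:** Closedness is clear. A nonempty open subset of $C^\infty$ contains $U\cap C^\infty$ for some $k$ and some nonempty open $U\subset C^k$. The set $U\setminus\mathcal B$ is open in $C^k$. It is nonempty, because (P$_k$) holds on a dense set. It therefore contains a smooth function. ◀

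### C. Proof of Theorem 1

We first show that equal outputs force $x(t)=x'(t)$ at each interior time where $\dot x(t)\ne0$. It suffices to treat $\mathcal T^s_M(\mathcal I)$ for integers $M$ and intervals with rational endpoints, and then take a countable intersection.

In situation (i), apply Proposition 2 to the quadruples $(x,x',1,0)$ formed from $\mathcal T^s_M(\mathcal I)$. Take $\sigma=s+1$ in case (A) and $\sigma=\infty$ in case (B).

In situation (ii), let $\mathcal B$ be the set of $\varphi\in C^1$ for which the modified model has two trajectories in $\mathcal T^\omega_M(\mathcal I)$ with equal outputs, and a time $t$ with

$$
|\dot x(t)|\ge1/M,\qquad|x(t)-x'(t)|\ge1/M.
$$

This set is closed. Along a convergent sequence in $\mathcal B$, the Arzelà–Ascoli theorem gives a subsequence on which the parameters converge with all derivatives, and the states and times converge. The velocities converge by the differential equation, so all the conditions pass to the limit.

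If $\varphi\in C^k$, the states are of class $C^{k+1}$. Let $f$ denote the unmodified field. The equality $\dot x_1=\dot x_1'$ reads

$$
\varphi(x)=\varphi(x')+b,\qquad b=f_1(x',t,w')-f_1(x,t,w)\in C^{k+1}.
$$

So (P$_k$) implies $\varphi\notin\mathcal B$, and Lemma 2 applies.

In both situations, by symmetry, both velocities vanish on the open set of interior times where $x\ne x'$. On a component of this set, $x-x'$ is a nonzero constant. By continuity, the component cannot end at an interior time. The set is thus empty, or both trajectories are stationary.

Finally, $x=x'$ gives $G(x,t)(w-w')=0$. ◀

### D. Proof of Theorem 2

We define a feedback that is also used in Appendix F. Let $G_p=[g^1,\dots,g^p]$. Given $H:\mathbb R^n\to\mathbb R^p$, define $v_H(t,z,\tau)\in\mathbb R^m$ as follows. Its last component is $\tau$, and its components $p+1,\dots,m-1$ vanish. Its first $p$ components are

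$$
\big[\nabla H(z)G_p(z,t)\big]^{-1}\Big\{\nabla H(x(t))\,\dot x(t)-\nabla H(z)\big[f(z,t,w(t))+\tau g^m(z,t)\big]\Big\}, \tag{11}
$$

wherever the inverse exists. Then $v_H(t,x(t),0)=0$. Moreover, any solution of

$$
\dot z=f\big(z,t,w(t)+v_H(t,z,\tau(t))\big) \tag{12}
$$

satisfies $\frac{d}{dt}H(z)=\frac d{dt}H(x)$.

Take $H=h$ and a constant $\tau\in[-1,1]$. Near $(t,z)=(0,x(0))$, the inverse exists and the right side of (12) is bounded uniformly in $\tau$. It is of class $C^s$, because $\nabla h\in C^{r-1}\subset C^s$.

Peano's theorem gives a solution with $z(0)=x(0)$ on an interval $[0,T_0]$ independent of $\tau$. By (12), $z\in C^{s+1}$ for finite $s$, and $z$ is smooth or analytic when $s=\infty$ or $\omega$. Thus $w'=w+v_h(t,z,\tau)$ is of class $s$, and $h(z)=h(x)$. Finally, $w'(0)-w(0)$ is linear in $\tau$. ◀

### E. Proof of Theorem 3

The estimate on the state is Proposition 2, applied as in Appendix C, since $\alpha_*=\alpha_x$. For the parameters, (1) gives

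$$
G(x,t)(w-w')=\dot x-\dot x'-\big[f(x,t,w')-f(x',t,w')\big].
$$

For finite $s$, the states are bounded in $C^{s+1}$. Nondegeneracy and interpolation then yield

$$
\|w-w'\|_0\le C\|x-x'\|_1\le C'\|x-x'\|_0^{s/(s+1)}. \tag{13}
$$

This proves case (A), because $\alpha_w=\alpha_x\,s/(s+1)$. In case (B), (13) holds for every finite $s$. ◀

### F. Proof of Theorem 4

We replace $h$ by a smoothed function $H$, and perturb the trajectory on $[T-\ell,T]$ so that $H(x)$ is preserved exactly. After reordering the parameters, $\nabla h\,G_p$ is invertible at $(x(T),T)$. All constants below are independent of $\ell$, which is small.

*Smoothing.* Put $\sigma=s+1$, and define $\varepsilon$ by

$$
\varepsilon^{\sigma-r+1}=\ell^{\sigma}.
$$

Let $H$ be the smoothing of $h$ at scale $\varepsilon$. On a fixed cube around $x(T)$, we have $\nabla H\to\nabla h$ uniformly, and

$$
\|\nabla H-\nabla h\|_0\le C\varepsilon^{r-1},\qquad \|\nabla H\|_\sigma\le C\varepsilon^{r-1-\sigma}=C\ell^{-\sigma}. \tag{14}
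$$

The inverse in (11) is therefore uniformly bounded in a fixed neighbourhood of $(T,x(T))$. There, for $|\tau|\le1$, the right side of (12) is bounded by a constant $C_0$.

*Rescaling.* Write

$$
t=T-\ell+\ell u,\qquad z=x(T)+\ell Z,\qquad x(t)=x(T)+\ell X(u),
$$

with $u\in[0,1]$ and $|Z|\le2C_0+1$. The rescaling multiplies the top seminorm of $\nabla H$ by $\ell^\sigma$. By (14), the function $Z\mapsto\nabla H(x(T)+\ell Z)$ is thus bounded in $C^\sigma$. The fields, $w$ and $X$ have bounded derivatives of every order in the new variables.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near $0$ and has $\chi(1)=1$. For $\lambda\in[0,1]$, put

$$
W(u,Z,\lambda)=v_H(t,z,\lambda\chi(u)),\qquad F(u,Z,\lambda)=f(z,t,w(t)+W).
$$

Both functions are smooth, and bounded in $C^\sigma$ uniformly in $\ell$.

Let $Z(u,\lambda)$ solve $\partial_uZ=F$ with $Z(0,\lambda)=X(0)$. It exists on $[0,1]$ and satisfies $|Z|\le2C_0$. By uniqueness, $Z(u,0)=X(u)$.

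*Dependence on $\lambda$.* The equation bounds $Z(\cdot,\lambda)$ in $C^\sigma$. The derivative $Y=\partial_\lambda Z$ solves

$$
\partial_uY=F_Z\,Y+F_\lambda,\qquad Y(0)=0,
$$

with coefficients bounded in $C^s$. Gronwall's inequality and this equation bound $Y$ in $C^s$.

Set $\overline W(u,\lambda)=W(u,Z(u,\lambda),\lambda)$. Then $\partial_\lambda\overline W=W_ZY+W_\lambda$ is bounded in $C^s([0,1])$, and $\overline W(\cdot,0)=0$. Integration in $\lambda$ gives

$$
\|\overline W(\cdot,\lambda)\|_s\le C\lambda,\qquad \|Z(\cdot,\lambda)-X\|_0\le C\lambda. \tag{15}
$$

*The competitor.* Take $\lambda=\ell^s$. On $[T-\ell,T]$, set $w_\ell=w+\overline W$ and $x_\ell=x(T)+\ell Z$. Before $T-\ell$, set $(x_\ell,w_\ell)=(x,w)$. The two pieces agree near the junction, because $\chi$ vanishes near $0$.

By (15),

$$
\|w_\ell-w\|_s\le C\ell^{-s}\lambda=C,\qquad\|x_\ell-x\|_0\le C\ell^\sigma .
$$

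All these trajectories therefore lie in one set $\mathcal T^s_M$. The last component of $w_\ell(T)-w(T)$ equals $\ell^s$. Inequality (13), which does not involve $h$, then gives $\|x_\ell-x\|_0\ge c\,\ell^{s+1}$.

Finally, $H(x_\ell)=H(x)$ by (12). Hence, by (14),

$$
|y_\ell-y|=\big|(h-H)(x_\ell)-(h-H)(x)\big|\le C\varepsilon^{r-1}\ell^\sigma=C\varepsilon^\sigma=C\ell^{\sigma^2/(\sigma-r+1)} .\qquad◀
$$

### G. Proof of Theorem 5

Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the coordinates of $x_0$ and all derivatives of the fields at $(x_0,0)$. Call $h$ *free* if its partial derivatives at $x_0$, of all orders, are algebraically independent over $\mathbb F$.

Free functions are prevalent. Indeed, fix one of the countably many nonzero polynomials over $\mathbb F$. Add to $h_0$ a polynomial of high degree with independent uniform coefficients. The fixed polynomial is then almost surely nonzero on the derivatives of the sum.

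There is also an entire free function $h^*$. Choose its derivatives at $x_0$ successively in $[0,1]$, each transcendental over $\mathbb F$ and the preceding ones.

If an expression vanishes at $(x_0,0)$ for one free $h$, it reduces there to the zero polynomial in the derivatives of $h$. It then vanishes there for every $h$.

Now suppose that an expression vanishes near $(x_0,0)$ for one free $h$. Its derivatives are again expressions, so they all vanish at $(x_0,0)$ for every $h$. For polynomial $h$, the expression is analytic on $\mathbb R^{n+1}$, and hence vanishes identically. Every finite jet at every point is the jet of a polynomial, so it vanishes identically for every smooth $h$.

All free functions therefore receive the same verdict from any rank test. Let $\mathcal G$ consist of the free functions that satisfy Theorem 1(i) in case (B). This proves item 1.

Freeness and $g^1(x_0,0)\ne0$ give $\nabla h^*(x_0)\,g^1(x_0,0)\ne0$. Theorem 2 then provides $T_0$ and item 3.

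For item 2, the analytic curve $x$ is nonconstant on $[0,T_0]$. Theorem 1 gives $x'=x$, and $w'=w$ near $0$. Analyticity extends the last equality to $[0,T_0]$. ◀

### H. Proof of Theorem 6

Include the five constants in the state. Fix an integer $M$ and an interval $\mathcal I$ with rational endpoints. Let $\mathcal B$ be the set of $\varphi\in C^1(\mathbb R^2)$ for which (4) has two trajectories in $\mathcal T^\omega_M(\mathcal I)$ with equal outputs, and a time $t$ at which

$$
|\dot T_U|,\qquad |N\delta\eta|,\qquad |T_U-T_U'|+|\eta-\eta'|
$$

are all at least $1/M$. As in Appendix C, $\mathcal B$ is closed.

Suppose that $\varphi\in\mathcal B\cap C^k$ has property (P$_k$). The states are of class $C^{k+1}$. Put $z=(T_U,V)$ and $z'=(T_U',V)$. By (4),

$$
\ddot V=N\delta\eta\,\varphi(z)-N\delta^2T_I-c\,(N\delta T_I-cV),
$$

and the same identity holds with primes. Equate the two right sides and divide by $N\delta\eta$. Near $t$, we obtain $\varphi(z)=a\,\varphi(z')+b$ with $a,b\in C^{k+1}$. By (P$_k$), $T_U=T_U'$ near $t$.

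The first equation of (4) now gives

$$
(\eta-\eta')\,\varphi(z)=\lambda-\lambda'-(\rho-\rho')T_U . \tag{16}
$$

If $\eta(t)\ne\eta'(t)$, then $\varphi(z)$ is of class $C^{k+1}$ near $t$, which (P$_k$) excludes. So $\eta(t)=\eta'(t)$, contradicting the definition of $\mathcal B$.

By Lemma 2, a residual $\varphi\in C^\infty$ avoids all the sets $\mathcal B$. Take such a $\varphi$, and an open interval on which (5) holds. There $T_U=T_U'$ and $\eta=\eta'$, and the second output gives $T_I=T_I'$.

Since $T_U$ is not constant, (16) gives $\lambda=\lambda'$ and $\rho=\rho'$. By (5), $T_I$ and $V$ are linearly independent on this interval. The last two equations of (4) then give $\delta=\delta'$, $N\delta=N'\delta'$ and $c=c'$. As $\delta\ne0$, also $N=N'$.

Analyticity gives $\eta=\eta'$ on the whole interval. The states then coincide by uniqueness of solutions. ◀
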